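\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\step}[2]{\medskip\noindent\emph{Step #1: #2.}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{arg\,min}
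\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title[Equal rates in the consensus-based minimax algorithm]{Under strong drift, the consensus-based minimax algorithm needs equal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The consensus-based minimax algorithm drives two swarms of particles with drift rates $\lambda_1$ and $\lambda_2$. It is known to propagate chaos uniformly in time when the drifts dominate the noise. We determine what it computes in this regime as the inverse temperature $\gamma$ and the swarm size $N$ grow. For a strongly convex-concave game whose players interact at the saddle point, there is a dichotomy. If $\lambda_1\ne\lambda_2$, the algorithm converges to a wrong point from almost every placement of the initial swarms, however wide they are. If $\lambda_1=\lambda_2$, wide swarms find the saddle point at any strength of coupling, with error $O(\gamma^{-1/2}+\exp(-cN^{\delta}))$. We bound the volume of the basin by an explicit determinant, identify the basin for quadratic games, and give versions for nonconvex games. The main tool is a Liouville inequality for best-response dynamics confined to shrinking windows.
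\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A \emph{saddle point} of a function $\cE:\R^{d_1}\times\R^{d_2}\to\R$ is a pair $z^*=(x^*,y^*)$ such that $x^*$ minimizes $\cE(\cdot,y^*)$ and $y^*$ maximizes $\cE(x^*,\cdot)$. Most methods for finding one let two players adjust their actions simultaneously, and the relative speed of the players is a design parameter. For gradient descent-ascent, separating the speeds is a standard way to improve convergence \cite{Heusel,JNJ}. For best-response dynamics in convex-concave games, convergence holds at equal speeds \cite{HS} and at all other speeds \cite[Theorem 4.1]{Ghosh}.

Huang, Qiu and Riedl \cite{HQR} built a derivative-free saddle point method on consensus-based optimization \cite{PTTM,CCTT}. We use the version of Bayraktar, Ding, Ekren and Zhou \cite{BDEZ}, called the consensus-based minimax (CBM) algorithm:
\begin{equation}\label{eq:cbm}
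\begin{aligned}
dX^i_t&=-\lambda_1(X^i_t-\cM^X_t)\,dt+\sigma_1\phi_1(X^i_t)\diag(X^i_t-\cM^X_t)\,dW^{X,i}_t, && i\le N_1,\\
dY^j_t&=-\lambda_2(Y^j_t-\cM^Y_t)\,dt+\sigma_2\phi_2(Y^j_t)\diag(Y^j_t-\cM^Y_t)\,dW^{Y,j}_t, && j\le N_2.
\end{aligned}
\end{equation}
The Brownian motions are independent. The cutoffs $\phi_1,\phi_2$ are smooth, take values in $[0,1]$, and vanish outside the centered balls of radius $R$. Writing $m^X_t,m^Y_t$ for the empirical means, the consensus points are
\[
\cM^X_t=\frac{\sum_i X^i_t\,e^{-\alpha\cE(X^i_t,m^Y_t)}}{\sum_i e^{-\alpha\cE(X^i_t,m^Y_t)}},\qquad
\cM^Y_t=\frac{\sum_j Y^j_t\,e^{\beta\cE(m^X_t,Y^j_t)}}{\sum_j e^{\beta\cE(m^X_t,Y^j_t)}}.
\]

The main theorem of \cite{BDEZ} bounds the mean-square distance between \eqref{eq:cbm} and its mean-field limit by $C(N_1^{-1}+N_2^{-1})$ at all times. Its hypotheses include the \emph{strong drift} condition
\begin{equation}\label{eq:strong}
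\lambda_1>15\sigma_1^2\bigl(1+e^{2\alpha(1+R^2)}\bigr),\qquad
\lambda_2>15\sigma_2^2\bigl(1+e^{2\beta(1+R^2)}\bigr),
\end{equation}
and they leave the ratio $\lambda_1/\lambda_2$ free. The corresponding results for a single swarm are in \cite{BEZ,GHKV}.

\subsection{Main problem and our contributions}

Under \eqref{eq:strong} both swarms collapse. We call the pair of limit points the \emph{output} $Z_\infty$. It is suggested in \cite{BDEZ}, on the basis of the convergence theorem in \cite{HQR}, that large $\alpha$ and $\beta$ bring the output near a saddle point. However, that theorem requires the initial data to be well prepared relative to the parameters, while \eqref{eq:strong} switches off the exploration as $\alpha$ and $\beta$ grow. We therefore ask:
\begin{quote}
For fixed initial laws and strong drift, does the output tend to the saddle point as $\alpha,\beta,N_1,N_2\to\infty$? Does the ratio $\lambda_1/\lambda_2$ matter?
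\end{quote}
The ratio turns out to be decisive. Let $\cE$ be smooth and strongly convex-concave, with $\nabla_{xy}\cE(z^*)\ne0$.
\begin{enumerate}
\item In any joint limit, the output converges to a deterministic point given by an ordinary differential equation (Theorem~\ref{th:limit}).
\item If $\lambda_1\ne\lambda_2$, this point is \emph{not} the saddle point, for almost every translate of the initial laws (Theorem~\ref{th:basin}).
\item If $\lambda_1=\lambda_2$, the successful translates have positive volume. Among the translates whose support contains $z^*$, their proportion is at most the reciprocal of an explicit determinant. For quadratic games we identify them up to a null set (Theorem~\ref{th:basin}).
\item If $\lambda_1=\lambda_2$ and the swarms are wide enough, accuracy $\ep$ is reached with $\alpha,\beta$ of order $\ep^{-2}$ and with a number of particles polylogarithmic in $1/\ep$ (Theorem~\ref{th:rate}). The order $\ep^{-2}$ cannot be improved (Theorem~\ref{th:nonconvex}).
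\end{enumerate}
The upper bound in (4) also covers nonconvex games with nondegenerate best responses. For the noise-free mean-field dynamics with log-concave initial laws, the obstructions in (2) and (3) hold at every nondegenerate saddle point of every smooth game.

The mechanism is a volume count. Without noise, each swarm fills a \emph{window}, a copy of its initial support scaled by $e^{-\lambda_it}$. The windows are nested, so a saddle point that leaves them is lost. Their product loses volume at the rate $\lambda_1d_1+\lambda_2d_2$. The best-response flow contracts volume at exactly the same rate, because a player's best response does not depend on its own action. We show that confining the responses to the windows can only slow this contraction, so there is no volume to spare.

With unequal rates, the faster player's best response stays in its window only if the slower player stays in an exponentially thin slab. The volume count excludes this for almost every start. With equal rates, the zero-sum structure makes the rescaled flow asymptotically a rotation, and a small enough rotation fits inside the windows forever.

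The closest earlier guarantee for fixed initial laws is due to Chenchene, Huang and Qiu \cite[Theorem 2.3]{CHQ}. It treats the mean-field equation for multiplayer games with fixed noise and one common drift rate, and it requires the best responses to have a small Lipschitz constant. Theorem~\ref{th:rate} treats finite swarms and needs no such smallness. The particle estimate of \cite{BDEZ} is informative only when the swarm sizes are doubly exponential in $\alpha$ and $\beta$, whereas Theorem~\ref{th:limit} needs no relation between them. For other consensus methods for min-max problems and their mean-field limits, see \cite{BHQ,HW}. We know of no earlier result in which the ratio of the drift rates decides whether a consensus method succeeds.

Several tools are borrowed. Liouville's formula has long been used to rule out convergence of learning dynamics in games \cite{Hofbauer,MPP,CP}. The decay of the duality gap in Lemma~\ref{lm:br} is due to Hofbauer and Sorin \cite{HS}. Controlling the Gibbs weights by high moments, as in Lemma~\ref{lm:noise}, follows \cite{GHKV}. Lemma~\ref{lm:laplace} is a variant of the quantitative Laplace principle of \cite{FKR}.

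\subsection{Organization of this paper}

Section~\ref{s:main} states the results. Section~\ref{s:strategy} states six lemmata and derives the theorems from them. The lemmata are proved in Section~\ref{s:aux}.

\section{Main results}\label{s:main}

\subsection{Notation and setting of the algorithm}

We write $z=(x,y)$, $d=d_1+d_2$ and $n=\max\{d_1,d_2,2\}$. Lebesgue measure is denoted by $|\cdot|$, closed balls by $B(z,r)$, and the norm of $L^p(\mathbb P)$ by $\|\cdot\|_p$. The search domain $\D$ is the product of the two centered balls of radius $R$. We take $\alpha,\beta\ge1$ and $\sigma_1,\sigma_2\ge0$. After a change of the time unit, we may and do assume that
\[
\lambda_1\vee\lambda_2=1.
\]
Set $\Lambda=\diag(\lambda_1I_{d_1},\lambda_2I_{d_2})$ and
\[
\ell=\lambda_1\wedge\lambda_2,\quad \varrho=1-\ell,\quad \gamma=\alpha\wedge\beta,\quad N=N_1\wedge N_2,\quad \omega=\sigma_1^2\alpha\vee\sigma_2^2\beta.
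\]
Condition \eqref{eq:strong} gives $\omega\le e^{-\gamma}$. We will need only that $\omega$ is small. The convention $N_1=N_2=\infty$ stands for the mean-field system. All statements include this case, with averages over particles read as expectations.

\begin{condition}\label{cd:init}
The initial positions are $X^i_0=x_0+\zeta^i_1$ and $Y^j_0=y_0+\zeta^j_2$. The variables $\zeta^i_1\sim\pi_1$ and $\zeta^j_2\sim\pi_2$ are independent of each other and of the noise. Each $\pi_i$ has mean zero, is supported on a compact convex set $K_i$ with nonempty interior, and has a density bounded below by a positive constant on $K_i$.
\end{condition}

Put $K=K_1\times K_2$ and $r_K=\max_{k\in K}|k|$. The origin is interior to $K$. The center $z_0=(x_0,y_0)$ is \emph{admissible} if $z_0+K\subset\D$. Varying $z_0$ amounts to varying the unknown position of the game relative to the swarms.

\begin{condition}\label{cd:smooth}
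The function $\cE$ is $C^2$, and $\nabla^2\cE$ is Lipschitz and bounded in norm by $L$.
\end{condition}

Both conditions are in force throughout. For admissible $z_0$, the system \eqref{eq:cbm} and its mean-field version have unique strong solutions, and the particles stay in the balls of radius $R$ \cite[Section 2]{BDEZ}. Only the values of $\cE$ on $\D$ matter for this. Lemma~\ref{lm:noise} shows that, for small $\omega/\ell$, the particles converge in $L^2$ to the components of a random point $Z_\infty$.

We use two structural assumptions, each with a constant $\mu>0$.
\begin{itemize}
\item[(CC)] $\nabla_{xx}\cE\succeq\mu I$ and $\nabla_{yy}\cE\preceq-\mu I$ everywhere.
\item[(BR)] There are a saddle point $z^*$ and maps $b_1,b_2$ such that, for all $x,y$,
\begin{align*}
\cE(x,y)-\cE(b_1(y),y)&\ge\tfrac\mu2|x-b_1(y)|^2,\\
\cE(x,b_2(x))-\cE(x,y)&\ge\tfrac\mu2|y-b_2(x)|^2.
\end{align*}
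\end{itemize}
Assumption (CC) implies (BR). The latter also allows nonconvex games. An example is $f(x)-g(y)+h(x,y)$, where $f$ and $g$ grow quadratically away from their minimizers, possibly with many local minima, and $h$ is small in $C^2$. We write $b(z)=(b_1(y),b_2(x))$ and
\[
A_1=\nabla_{xx}\cE(z^*),\qquad A_2=-\nabla_{yy}\cE(z^*),\qquad Q=\nabla_{xy}\cE(z^*).
\]
Finally, set
\[
J=\begin{pmatrix}0&-A_1^{-1}Q\\ A_2^{-1}Q^\top&0\end{pmatrix},\qquad
\Omega=\bigl\{u\in\R^d:(J-I)e^{sJ}u\in K\text{ for all }s\in\R\bigr\}.
\]

\subsection{The limit dynamics and its basin}

Under (CC), define the best responses within the windows,
\[
\hat x(t,z)=\argmin_{x'\in x+e^{-\lambda_1t}K_1}\cE(x',y),\qquad
\hat y(t,z)=\argmax_{y'\in y+e^{-\lambda_2t}K_2}\cE(x,y'),
\]
and put $\hat z=(\hat x,\hat y)$. The \emph{window dynamics} is
\begin{equation}\label{eq:window}
\dot z_t=\Lambda\bigl(\hat z(t,z_t)-z_t\bigr).
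\end{equation}
By Lemma~\ref{lm:volume}, it has a flow $z_t=(x_t,y_t)=\Phi_t(z_0)$ on $\R^d$, which converges to a limit $\Phi_\infty(z_0)$.

\begin{theorem}\label{th:limit}
Assume (CC). Fix $\lambda_1,\lambda_2$ and an admissible $z_0$. Along any sequence of parameters with $\gamma\to\infty$, $N\to\infty$ and $\omega\to0$,
\[
\sup_{t\ge0}\Bigl(\|X^1_t-x_t-e^{-\lambda_1t}\zeta^1_1\|_2+\|Y^1_t-y_t-e^{-\lambda_2t}\zeta^1_2\|_2\Bigr)\to0.
\]
In particular, $Z_\infty\to\Phi_\infty(z_0)$ in $L^2$.
\end{theorem}

The next theorem is the central result. It describes the \emph{basin}
\[
\cA=\{z_0\in\R^d:\Phi_\infty(z_0)=z^*\}.
\]

\begin{theorem}\label{th:basin}
Assume (CC).
\begin{enumerate}
\item If $\lambda_1\ne\lambda_2$ and $Q\ne0$, then $|\cA|=0$. More precisely,
\[
\bigl|\{z_0:|\Phi_\infty(z_0)-z^*|\le\ep\}\bigr|\le C\ep^{\varrho/4}\qquad\text{for }0<\ep<1,
\]
where $C$ depends only on $\cE$, $K$ and a positive lower bound for $\ell$.
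\item If $\lambda_1=\lambda_2$, then $\cA$ contains a neighborhood of $z^*$, and
\[
|\cA|\le|\Omega|\le\frac{|K|}{\det(I+A_1^{-1}QA_2^{-1}Q^\top)}.
\]
If $\cE$ is quadratic, then $\cA$ is the union of $z^*+\Omega$ and a null set.
\end{enumerate}
\end{theorem}

Together, the two theorems give the following.

\begin{corollary}
Assume (CC) and $Q\ne0$, and fix $\lambda_1\ne\lambda_2$. Let $\alpha,\beta,N_1,N_2\to\infty$ subject to \eqref{eq:strong}. For almost every admissible $z_0$, the output converges in $L^2$ to a deterministic point that is not the saddle point.
\end{corollary}

\begin{example}
Let $\cE=\frac12x^2+qxy-\frac12y^2$ on $\R^2$, and let $K=[-1,1]^2$. If $q=0$, the basin is the whole square. If $q\ne0$ and $\lambda_1=\lambda_2$, then $e^{sJ}$ runs through all rotations, and the basin is the disc of radius $(1+q^2)^{-1/2}$ up to a null set. If $q\ne0$ and $\lambda_1\ne\lambda_2$, the basin is null.
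\end{example}

\subsection{Accuracy and nonconvex games}

Assume (BR), and let $\bar z_t$ solve the unconstrained best-response dynamics
\begin{equation}\label{eq:br}
\dot{\bar z}_t=b(\bar z_t)-\bar z_t,\qquad \bar z_0=z_0.
\end{equation}
We call $z_0$ \emph{safe} if there is a compact set $K'$ in the interior of $K$ with
\[
e^t\bigl(b(\bar z_t)-\bar z_t\bigr)\in K'\qquad\text{for all }t\ge0.
\]
By Lemma~\ref{lm:br}, every start from which \eqref{eq:br} converges to $z^*$ is safe once $K$ contains a large enough centered ball. Under (CC) this applies to every $z_0$, however strong the coupling.

\begin{theorem}\label{th:rate}
Assume (BR), and let $z_0$ be admissible and safe. Put
\[
\eta=\varrho+\omega^{1/3}+N^{-1/(n+1)}.
\]
There are $c,C>0$, depending only on $\cE,R,\pi_1,\pi_2$ and $K'$, such that for all values of the parameters and all $t\ge0$,
\[
\|X^1_t-x^*\|_2+\|Y^1_t-y^*\|_2\le C\bigl(e^{-t}+\gamma^{-1/2}+e^{-c/\eta}\bigr).
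\]
Here $e^{-c/0}=0$. In particular, if $\lambda_1=\lambda_2$ and \eqref{eq:strong} holds, then for large $\gamma$,
\[
\|Z_\infty-z^*\|_2\le C\bigl(\gamma^{-1/2}+\exp(-cN^{1/(n+1)})\bigr).
\]
\end{theorem}

The last theorem makes no convexity assumption and no assumption on best responses.

\begin{theorem}\label{th:nonconvex}
Let $\sigma_1=\sigma_2=0$ and $N_1=N_2=\infty$, and let $\pi_1,\pi_2$ be log-concave. Fix $\lambda_1,\lambda_2$ and a critical point $z^*$ of $\cE$ with $A_1,A_2\succ0$. Let $V(\ep)$ be the volume of the set of admissible $z_0$ for which $|Z_\infty-z^*|\le\ep$. With $C$ independent of $\alpha,\beta,\ep$, the following hold.
\begin{enumerate}
\item $V(\ep)\le C\alpha^{d_1/2}\beta^{d_2/2}\ep^d$.
\item If $\lambda_1\ne\lambda_2$ and $Q\ne0$, then $\limsup_{\gamma\to\infty}V(\ep)\le C\ep^{\varrho/4}$.
\item If $\lambda_1=\lambda_2$, then $\lim_{\ep\to0}\limsup_{\gamma\to\infty}V(\ep)\le|\Omega|$.
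\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item When $\alpha=\beta=\gamma$, part (1) shows that the error exceeds $\delta\gamma^{-1/2}$ outside a set of centers of volume $C\delta^d$. So the term $\gamma^{-1/2}$ in Theorem~\ref{th:rate} is of the right order.
\item The cost of a small mismatch $\varrho$ is determined up to the constant in the exponent. Assume (CC) and $Q\ne0$. For safe admissible $z_0$, Theorems~\ref{th:limit} and~\ref{th:rate} give $|\Phi_\infty(z_0)-z^*|\le Ce^{-c/\varrho}$. By Theorem~\ref{th:basin}, this error exceeds $e^{-M/\varrho}$ outside a set of volume $Ce^{-M/4}$, for every $M>0$.
\item The constants depend on the dimension, and the exponents $\varrho/4$, $1/3$ and $1/(n+1)$ are not claimed to be optimal. The obstructions are proved for $\omega\to0$. They say nothing about a noise level that stays fixed as $\gamma\to\infty$.
\end{enumerate}
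\end{remark}

\section{Strategies of the proof}\label{s:strategy}

\subsection{Estimates on the deterministic dynamics}

Let $|u|_H^2=u^\top Hu$, where $H=\diag(A_1,A_2)$. The matrix $HJ$ is antisymmetric, so $e^{tJ}$ preserves $|\cdot|_H$.

\begin{lemma}\label{lm:br}
Assume (BR). Then $b$ is $C^1$, $Db$ is bounded and Lipschitz, $z^*$ is the only fixed point of $b$, and $Db(z^*)=J$. If the solution of \eqref{eq:br} converges to $z^*$, then
\[
\Gamma(z_0):=\sup_{t\ge0}e^t|b(\bar z_t)-\bar z_t|<\infty.
\]
Under (CC), it converges for every $z_0$, and $\Gamma(z_0)\le C|z_0-z^*|\,e^{C|z_0-z^*|}$.
\end{lemma}

We call player 1 \emph{free} at $(t,z)$ if $b_1(y)\in x+e^{-\lambda_1t}K_1$, and \emph{blocked} otherwise. The same words apply to player 2. Let $\tau_i(t,z_0)$ be the amount of time in $[0,t]$ during which player $i$ is blocked along \eqref{eq:window}. The position of the center relative to the saddle point, in units of the windows, is
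\[
\Psi_t(z_0)=e^{\Lambda t}\bigl(\Phi_t(z_0)-z^*\bigr).
\]

\begin{lemma}[Liouville inequality]\label{lm:volume}
Assume (CC). The field in \eqref{eq:window} is continuous, bounded, and Lipschitz in $z$ uniformly in $t$. The windows $\Phi_t(z_0)+e^{-\Lambda t}K$ are nested and shrink to the point $\Phi_\infty(z_0)$. For every Borel set $S\subset\R^d$,
\begin{equation}\label{eq:liouville}
|\Psi_t(S)|\ge\int_S\exp\bigl(\lambda_1\tau_1(t,z_0)+\lambda_2\tau_2(t,z_0)\bigr)\,dz_0\ge|S|.
\end{equation}
\end{lemma}

There is an analogue at positive temperature. Let $\cM^X(t,z)$ be the mean of $x+e^{-\lambda_1t}\zeta_1$ under the weight $e^{-\alpha\cE(\cdot,y)}$, where $\zeta_1\sim\pi_1$. Define $\cM^Y(t,z)$ in the same way with the weight $e^{\beta\cE(x,\cdot)}$.

\begin{lemma}\label{lm:logconcave}
If $\pi_1$ is log-concave, then
\[
\tr\partial_x\cM^X(t,z)-d_1\ge-\min\{d_1,\,C\alpha e^{-2\lambda_1t}\},
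\]
with $C$ depending only on $L$ and $K$. The same holds for the second player.
\end{lemma}

\subsection{Estimates on the particle system}

The appropriate center for the particle system is the process $w_t=(w^X_t,w^Y_t)\in\D$ defined by
\[
\dot w_t=\Lambda(\cM_t-w_t),\qquad w_0=z_0,\qquad \cM_t=(\cM^X_t,\cM^Y_t).
\]
We describe the estimates for player 1. For player 2, exchange the roles and replace $\cE$ by $-\cE$. Put
\[
\xi^i_t=e^{\lambda_1t}(X^i_t-w^X_t),\qquad k_t=e^{\lambda_1t}(\cM^X_t-w^X_t).
\]
By It\^o's formula,
\begin{equation}\label{eq:S}
\xi^i_t=\zeta^i_1+S^i_t,\qquad S^i_t=\sigma_1\int_0^t\phi_1(X^i_s)\diag(\xi^i_s-k_s)\,dW^{X,i}_s.
\end{equation}
Write $\av{\cdot}$ for the plain average over $i$, and $\av{\cdot}_*$ for the average with the Gibbs weights of $\cM^X_t$. Thus $k_t=\av{\xi_t}_*$. Define
\[
p=(2+\osc_\D\cE)\,\alpha,\qquad \bar\omega=16(2+\osc_\D\cE)\,\omega,\qquad s_t=\av{|S_t|^p}^{1/p}.
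\]
The Gibbs weights are at most $e^{\alpha\osc_\D\cE}\le e^p$ times the uniform ones. Hence
\begin{equation}\label{eq:gibbs}
\av{|S_t|}_*\le\av{|S_t|^p}_*^{1/p}\le e\,s_t.
\end{equation}

\begin{lemma}\label{lm:noise}
For all $T\ge0$,
\[
\Bigl\|\sup_{t\le T}s_t\Bigr\|_p\le r_K\bigl(e^{2\bar\omega T}-1\bigr)^{1/2}.
\]
If $\bar\omega\le\ell/2$, then for all $t\ge T$,
\begin{equation}\label{eq:tail}
\|w_t-w_T\|_2+\|X^1_t-w^X_t\|_2+\|Y^1_t-w^Y_t\|_2\le Cr_K\,e^{-(\ell-\bar\omega)T},
\end{equation}
with an absolute constant $C$. In particular, $Z_\infty=\lim_{t\to\infty}w_t$ exists in $L^2$.
\end{lemma}

\begin{lemma}\label{lm:sample}
There are $c_1,c,C>0$, depending only on $\pi_1,\pi_2$, with the following property. For $r_0\in(0,1]$, outside an event of probability at most $Cr_0^{-n}\exp(-cNr_0^n)$,
\begin{equation}\label{eq:sample}
|\av{\zeta_1}|\le r_0,\qquad \av{\mathbf 1_{B(k,r)}(\zeta_1)}\ge c_1r^n\quad\text{for all }k\in K_1,\ r\in[r_0,1].
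\end{equation}
\end{lemma}

Let $\cG(r_0,T)$ be the event on which, for both players, \eqref{eq:sample} holds and $\sup_{t\le T}s_t\le r_0/2$. On this event the means $m_t=(m^X_t,m^Y_t)$ satisfy
\begin{equation}\label{eq:mean}
|m_t-w_t|\le3r_0e^{-\ell t},\qquad t\le T.
\end{equation}

\begin{lemma}\label{lm:laplace}
Suppose that $2^{-\gamma}\le c_1r_0^n/2$ and that $\cG(r_0,T)$ occurs. Fix $t\le T$, and put
\[
f(k)=e^{2\lambda_1t}\cE(w^X_t+e^{-\lambda_1t}k,\,m^Y_t),\qquad a=\alpha e^{-2\lambda_1t}.
\]
Suppose that $\hat k\in K_1$ and $v=\nabla f(\hat k)$ satisfy $v\cdot(k-\hat k)\ge0$ for $k\in K_1$, and
\[
f(k)\ge f(\hat k)+v\cdot(k-\hat k)+\tfrac\mu2|k-\hat k|^2\qquad\text{for }k\in\R^{d_1}.
\]
Then, for every $r\in[r_0,1]$,
\[
|k_t-\hat k|^2\le C\bigl(r^2+|v|r+a^{-1}\log(2/r)\bigr),
\]
where $C$ depends only on $\mu,L,c_1$ and $n$.
\end{lemma}

\subsection{Proof of Theorem~\ref{th:limit}}

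Fix $T>0$ and $r_0\in(0,1]$. By Lemmata~\ref{lm:noise} and~\ref{lm:sample}, the probability of $\cG(r_0,T)$ tends to one. On this event, apply Lemma~\ref{lm:laplace} with $r=r_0$ and with $\hat k$ the minimizer of $f$ on $K_1$. Its hypotheses follow from (CC) for large $\gamma$, and $|v|\le Ce^T$.

Note that $w^X_t+e^{-\lambda_1t}\hat k=\hat x(t,(w^X_t,m^Y_t))$. Using \eqref{eq:mean} and the Lipschitz continuity of $\hat z$, and arguing in the same way for player 2, we obtain
\[
\sup_{t\le T}|\cM_t-\hat z(t,w_t)|\le C_T\Bigl(r_0^{1/2}+\bigl(\gamma^{-1}\log(2/r_0)\bigr)^{1/2}\Bigr).
\]
Gr\"onwall's inequality gives a bound of the same form for $\sup_{t\le T}|w_t-z_t|$. Since $r_0$ is arbitrary, this supremum tends to zero in probability. It is bounded, so it also tends to zero in $L^2$.

For $t\ge T$ we have $|z_t-z_T|\le r_Ke^{-\ell T}$. Once $\bar\omega\le\ell/2$, \eqref{eq:tail} gives $\|w_t-w_T\|_2\le Ce^{-\ell T/2}$. Letting $T\to\infty$, we conclude that $\sup_{t\ge0}\|w_t-z_t\|_2\to0$. Finally,
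\[
X^1_t-x_t-e^{-\lambda_1t}\zeta^1_1=(w^X_t-x_t)+e^{-\lambda_1t}S^1_t.
\]
By exchangeability and Lemma~\ref{lm:noise}, the last term has $L^2$ norm at most $r_Ke^{-\ell t}(e^{2\bar\omega t}-1)^{1/2}$. This tends to zero uniformly in $t$. \qed

\subsection{Proof of Theorem~\ref{th:basin}}

In Steps 1 and 2 the rates are unequal and $Q\ne0$. Both $Db_1(y^*)=-A_1^{-1}Q$ and $Db_2(x^*)=A_2^{-1}Q^\top$ are nonzero. By symmetry, we may take $\lambda_1=1$ and $\lambda_2=\ell$.

\step{1}{The faster player is free only in a thin slab}
Let $S=\{z_0:|\Phi_\infty(z_0)-z^*|\le\ep\}$, $T=\log(1/\ep)$ and $r_1=r_K+1$. Every window contains $\Phi_\infty(z_0)$, so
\begin{equation}\label{eq:ball}
\Psi_t(S)\subset B(0,r_1)\qquad\text{for }t\le T.
\end{equation}
Let $z_0\in S$, and suppose that player 1 is free at a time $t\le T$. Then $|b_1(y_t)-x^*|\le2r_1e^{-t}$. Hence $\Psi_t(z_0)$ belongs to
\[
U_t=\bigl\{(u_1,u_2)\in B(0,r_1):|g_t(u_2)|\le2r_1e^{-\varrho t}\bigr\},
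\]
where $g_t(u_2)=e^{\ell t}\bigl(b_1(y^*+e^{-\ell t}u_2)-x^*\bigr)$.

Choose unit vectors $h,h'$ with $h\cdot Db_1(y^*)h'=2c_*>0$. We have $Dg_t(u_2)=Db_1(y^*+e^{-\ell t}u_2)$. So there is $t_*$, depending only on $\cE$, $K$ and a lower bound for $\ell$, such that $h\cdot Dg_t(u_2)h'\ge c_*$ for $t\ge t_*$ and $|u_2|\le r_1$. Each line in the direction $(0,h')$ then meets $U_t$ in a set of length at most $4r_1e^{-\varrho t}/c_*$. By Fubini's theorem,
\begin{equation}\label{eq:slab}
|U_t|\le Ce^{-\varrho t}\qquad\text{for }t\ge t_*.
\end{equation}

\step{2}{The volume count}
By \eqref{eq:ball} at $t=0$, we have $|S|\le|B(0,r_1)|$. We may therefore assume that $T\ge2t_*$. Let $S'$ be the set of $z_0\in S$ with $\tau_1(T,z_0)\ge T/4$. By \eqref{eq:liouville} and \eqref{eq:ball},
\[
e^{T/4}|S'|\le|\Psi_T(S')|\le|B(0,r_1)|.
\]
If $z_0\in S\setminus S'$, then player 1 is free for at least $T/4$ units of time in $[T/2,T]$. Fubini's theorem, \eqref{eq:liouville} and \eqref{eq:slab} give
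\[
\frac T4\,|S\setminus S'|\le\int_{T/2}^T|\Psi_t^{-1}(U_t)|\,dt\le\int_{T/2}^T|U_t|\,dt\le\frac T2\,Ce^{-\varrho T/2}.
\]
Thus $|S|\le C(\ep^{1/4}+\ep^{\varrho/2})\le C\ep^{\varrho/4}$. This proves part (1).

\step{3}{At equal rates, almost every successful orbit approaches $\Omega$}
Now let $\lambda_1=\lambda_2=1$. The windows of a point of $\cA$ all contain $z^*$, so $\Psi_t(\cA)\subset-K$. Letting $t\to\infty$ in \eqref{eq:liouville}, we find
\[
\int_{\cA}\exp\bigl(\tau_1(\infty,z_0)+\tau_2(\infty,z_0)\bigr)\,dz_0\le|K|.
\]
So for almost every $z_0\in\cA$, the set $\mathcal T$ of times at which some player is blocked has finite measure.

Fix such a $z_0$ and put $u_t=\Psi_t(z_0)$. Then $u_t$ is bounded and $\dot u_t-u_t\in K$. For $t\notin\mathcal T$, Lemma~\ref{lm:br} gives
\[
\dot u_t=e^t\bigl(b(z^*+e^{-t}u_t)-z^*\bigr)=Ju_t+O(e^{-t}).
\]
Hence $\dot u_t-Ju_t$ is integrable on $[0,\infty)$. Since the group $e^{tJ}$ is bounded, there is $u_\infty\in\R^d$ with $u_t-e^{tJ}u_\infty\to0$.

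It follows that $\dist((J-I)e^{tJ}u_\infty,K)\to0$ as $t\to\infty$ outside $\mathcal T$. This distance is Lipschitz in $t$ and $|\mathcal T|<\infty$, so it tends to zero without that restriction. The group $e^{tJ}$ has compact closure, so there are $t_j\to\infty$ with $e^{t_jJ}\to I$. For every $s\in\R$,
\[
(J-I)e^{sJ}u_\infty=\lim_{j\to\infty}(J-I)e^{(s+t_j)J}u_\infty\in K.
\]
Thus $u_\infty\in\Omega$. As $\Omega$ is invariant under $e^{tJ}$, we have $\dist(u_t,\Omega)\to0$.

\step{4}{The size of the basin}
For $\delta>0$, Step 3, Fatou's lemma and \eqref{eq:liouville} give
\[
|\cA|\le\liminf_{t\to\infty}\bigl|\{z_0\in\cA:\dist(\Psi_t(z_0),\Omega)\le\delta\}\bigr|\le|\Omega+B(0,\delta)|.
\]
The set $\Omega$ is compact, so $|\cA|\le|\Omega|$. Moreover, $(J-I)\Omega\subset K$, and the Schur complement formula gives $\det(I-J)=\det(I+A_1^{-1}QA_2^{-1}Q^\top)$. This proves the upper bounds.

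Conversely, suppose that $e^t(b(\bar z_t)-\bar z_t)\in K$ for all $t\ge0$. Then $\bar z_t$ solves \eqref{eq:window}, so $z_0\in\cA$. By Lemma~\ref{lm:br}, this holds for all $z_0$ near $z^*$. If $\cE$ is quadratic, then
\[
e^t\bigl(b(\bar z_t)-\bar z_t\bigr)=(J-I)e^{tJ}(z_0-z^*),
\]
so it holds on $z^*+\Omega$. Together with $|\cA|\le|\Omega|$, this proves part (2). \qed

\subsection{Proof of Theorem~\ref{th:rate}}

Let $\theta\in(0,1)$ be a small constant, to be fixed below. The constants $c,C$ do not depend on $\theta$ until Step 4. Set
\[
T=\min\bigl\{\tfrac12\log(\theta^4\gamma),\ \theta/\eta\bigr\}.
\]
Then $e^{-T}\le\theta^{-2}\gamma^{-1/2}+e^{-\theta/\eta}$, so it suffices to bound the error by a multiple of $e^{-t}+e^{-T}$. This is trivial if $T<1$, because the particles stay in bounded sets. Assume $T\ge1$, and put $r_0=\theta/T$. Then
\[
\eta\le r_0\le\theta,\qquad \gamma\ge\theta^{-4}e^{2T},\qquad r_0\ge1/\gamma.
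\]
For small $\theta$, these imply $\bar\omega\le\ell/2$ and $2^{-\gamma}\le c_1r_0^n/2$.

\step{1}{The good event}
We have $N\ge r_0^{-(n+1)}$. The exceptional probability in Lemma~\ref{lm:sample} is therefore at most $Cr_0^{-n}e^{-c/r_0}$, which is at most $Ce^{-2T}$ for small $\theta$.

We also have $\omega\le r_0^3$, so $\omega T\le\theta r_0^2$. Lemma~\ref{lm:noise} gives $\|\sup_{t\le T}s_t\|_p\le C\sqrt\theta\,r_0$. By Markov's inequality, for small $\theta$,
\[
\mathbb P\Bigl(\sup_{t\le T}s_t>r_0/2\Bigr)\le(C\sqrt\theta)^p\le e^{-\gamma}\le e^{-2T}.
\]
Hence $\cG=\cG(r_0,T)$ fails with probability at most $Ce^{-2T}$. In Steps 2 and 3 we work on $\cG$.

\step{2}{The consensus points follow the best responses}
Define
\[
G_t(u)=e^t\bigl(b(z^*+e^{-t}u)-z^*\bigr),\qquad u_t=e^t(w_t-z^*),\qquad \bar u_t=e^t(\bar z_t-z^*).
\]
The maps $G_t$ are Lipschitz uniformly in $t$. We have $\dot{\bar u}_t=G_t(\bar u_t)$, and safety means that $G_t(\bar u_t)-\bar u_t\in K'$. Safety also implies that $\bar z_t$ converges to a fixed point of $b$, hence to $z^*$, and that $|\bar u_t|\le r_K$. The process $u_t$ solves $\dot u_t=G_t(u_t)+\cR_t$, where
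\[
\cR_t=\Lambda e^t\bigl(\cM_t-b(m_t)\bigr)+\Lambda e^t\bigl(b(m_t)-b(w_t)\bigr)+(\Lambda-I)\bigl(G_t(u_t)-u_t\bigr).
\]

Since $\varrho T\le\theta<1$, \eqref{eq:mean} gives $e^t|m_t-w_t|\le Cr_0$ for $t\le T$. Thus $e^t(b(m_t)-w_t)$ is within $C(|u_t-\bar u_t|+r_0)$ of $K'$. So there is $\delta\in(0,1]$, independent of small $\theta$, such that
\[
e^t\bigl(b(m_t)-w_t\bigr)\in K\qquad\text{whenever }t\le T\text{ and }|u_t-\bar u_t|\le\delta.
\]
Consider such a time $t$. Since $K_1$ is convex and contains $0$, the point $\hat k=e^{\lambda_1t}(b_1(m^Y_t)-w^X_t)$ belongs to $K_1$. By (BR), Lemma~\ref{lm:laplace} applies to it with $v=0$.

Put $a_t=\gamma e^{-2t}$. Then $a\ge a_t\ge\theta^{-4}e^{2(T-t)}$. Taking $r=r_0\vee a_t^{-1/2}$, we obtain $|k_t-\hat k|\le C(r_0+a_t^{-1/4})$. The same holds for player 2. As $e^{(1-\lambda_i)t}\le e$, we conclude that
\[
|\cR_t|\le C\bigl(r_0+\theta e^{-(T-t)/2}+\varrho\bigr).
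\]
The integral of the right-hand side over $[0,T]$ is at most $C\theta$.

\step{3}{Stability}
By Lemma~\ref{lm:br}, $\|DG_t(u)-J\|\le Ce^{-t}|u|$. Since $HJ$ is antisymmetric, as long as $|u_t-\bar u_t|\le\delta$ we have, for almost every $t$,
\[
\frac{d}{dt}|u_t-\bar u_t|_H\le Ce^{-t}|u_t-\bar u_t|_H+C|\cR_t|.
\]
Now $u_0=\bar u_0$ and $e^{-t}$ is integrable. Gr\"onwall's inequality gives $|u_t-\bar u_t|\le C\theta$ up to the smaller of $T$ and the first time this distance reaches $\delta$. Fix $\theta$ so that $C\theta<\delta$. Then the distance stays below $\delta$ on $[0,T]$, and $|w_t-z^*|\le Ce^{-t}$ there.

\step{4}{Summary}
Since $w_t\in\D$, Steps 1 and 3 give $\|w_t-z^*\|_2\le Ce^{-t}$ for $t\le T$. Also $(\varrho+\bar\omega)T\le C$. Applying \eqref{eq:tail} with $t\wedge T$ in place of $T$, we find
\[
\|X^1_t-x^*\|_2+\|Y^1_t-y^*\|_2\le Ce^{-(t\wedge T)}\qquad\text{for all }t\ge0.
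\]
This is the first claim. The second follows by letting $t\to\infty$ and using $\varrho=0$ and $\omega\le e^{-\gamma}$. \qed

\subsection{Proof of Theorem~\ref{th:nonconvex}}

Without noise, the mean-field particles are distributed as $\Theta_t(z_0)+e^{-\Lambda t}\zeta$, where $\zeta\sim\pi_1\otimes\pi_2$. Here $\Theta_t$ is the flow of the $C^1$ field
\[
\Lambda\bigl((\cM^X,\cM^Y)(t,z)-z\bigr).
\]
The consensus points lie in the windows. So, as in Lemma~\ref{lm:volume}, the windows are nested and shrink to $Z_\infty$. Let $S$ be the set of centers counted by $V(\ep)$.

\step{1}{Volume bounds}
Splitting the integral at the time when $e^{2\lambda_1t}=\alpha$, we get
\[
\int_0^\infty\lambda_1\min\{d_1,C\alpha e^{-2\lambda_1t}\}\,dt\le\frac{d_1}2\log\alpha+C.
\]
Liouville's formula and Lemma~\ref{lm:logconcave} therefore give, for all $t\ge0$,
\begin{equation}\label{eq:two}
|S|\le C\alpha^{d_1/2}\beta^{d_2/2}|\Theta_t(S)|,\qquad |S|\le e^{(\lambda_1d_1+\lambda_2d_2)t}|\Theta_t(S)|.
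\end{equation}
For large $t$ we have $\Theta_t(S)\subset B(z^*,2\ep)$. This proves part (1).

\step{2}{Localization}
Let $P$ be the second-order Taylor polynomial of $\cE$ at $z^*$. Let $\chi$ be smooth and compactly supported, with $\chi=1$ on the unit ball. Put
\[
\tilde\cE=P+\chi\bigl((\cdot-z^*)/\delta\bigr)(\cE-P).
\]
The Hessian of the second term is Lipschitz and of size $O(\delta)$. Fix $\delta\in(0,1)$ so small that $\tilde\cE$ satisfies (CC). It agrees with $\cE$ on $B(z^*,\delta)$.

Choose $t_0$ with $2r_Ke^{-\ell t_0}\le\delta/2$. We may assume $\ep\le\delta/2$, since $V(\ep)\le|\D|$. For $z_0\in S$, the window at time $t_0$ lies in $B(z^*,\delta)$. From then on, the dynamics is that of $\tilde\cE$, started at the center $\Theta_{t_0}(z_0)$ with shape $e^{-\Lambda t_0}\zeta$.

Let $\tilde Z_\infty(z)$ be the output of this dynamics from the center $z$, and let $\tilde\Phi_\infty$ be the limit of the corresponding window dynamics. By Theorem~\ref{th:limit}, $\tilde Z_\infty\to\tilde\Phi_\infty$ pointwise as $\gamma\to\infty$. (Without noise the radius $R$ plays no role, so every center may be treated as admissible.) The second bound in \eqref{eq:two} and the reverse Fatou lemma on $B(z^*,\delta)$ give
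\[
\limsup_{\gamma\to\infty}V(\ep)\le e^{(\lambda_1d_1+\lambda_2d_2)t_0}\,\bigl|\{z:|\tilde\Phi_\infty(z)-z^*|\le\ep\}\bigr|.
\]
Part (2) now follows from Theorem~\ref{th:basin}(1). If $\lambda_1=\lambda_2=1$, the last set decreases to the basin of $\tilde\Phi_\infty$ as $\ep\to0$. By Theorem~\ref{th:basin}(2), this basin has volume at most $|e^{-t_0}\Omega|=e^{-dt_0}|\Omega|$. This proves part (3). \qed

\section{Proof of auxiliary results}\label{s:aux}

\subsection{Lemmata on the deterministic dynamics}

\begin{proof}[Proof of Lemma~\ref{lm:br}]
Add the first inequality of (BR) at $(b_1(y'),y)$ and at $(b_1(y),y')$. This gives
\[
\mu|b_1(y)-b_1(y')|^2\le L\,|b_1(y)-b_1(y')|\,|y-y'|,
\]
so $b_1$ is Lipschitz. At $(b_1(y),y)$ we have $\nabla_x\cE=0$ and $\nabla_{xx}\cE\succeq\mu I$. By the implicit function theorem,
\[
Db_1(y)=-\bigl((\nabla_{xx}\cE)^{-1}\nabla_{xy}\cE\bigr)(b_1(y),y),
\]
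which is bounded and Lipschitz. The same argument applies to $b_2$, and it shows that $Db(z^*)=J$.

The fixed points of $b$ are the saddle points. If $(x',y')$ is a saddle point, then so are $(x',y^*)$ and $(x^*,y')$. Hence $x'=b_1(y^*)=x^*$ and $y'=b_2(x^*)=y^*$.

Put $v_t=\bar z_t-z^*$. Then $\dot v_t=-v_t+Jv_t+O(|v_t|^2)$, so
\[
\frac d{dt}|v_t|_H\le-|v_t|_H+C|v_t|_H^2.
\]
Consequently,
\begin{equation}\label{eq:vt}
|v_t|\le Ce^{-t}|v_0|\exp\Bigl(C\int_0^t|v_s|\,ds\Bigr).
\end{equation}
If $v_t\to0$, the differential inequality shows that $|v_t|=O(e^{-t/2})$, so the integral is bounded. Since $|b(\bar z_t)-\bar z_t|\le C|v_t|$, we get $\Gamma(z_0)<\infty$.

Under (CC), consider the duality gap $\Delta(z)=\cE(x,b_2(x))-\cE(b_1(y),y)$. It has a Lipschitz gradient and attains its minimum, zero, at $z^*$. Hence
\[
\tfrac\mu2|z-z^*|^2\le\cE(x,y^*)-\cE(x^*,y)\le\Delta(z)\le C|z-z^*|^2.
\]
Along \eqref{eq:br}, convexity and concavity give
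\begin{align*}
\frac d{dt}\Delta&=\nabla_x\cE(x,b_2)\cdot(b_1-x)-\nabla_y\cE(b_1,y)\cdot(b_2-y)\\
&\le\bigl(\cE(b_1,b_2)-\cE(x,b_2)\bigr)-\bigl(\cE(b_1,b_2)-\cE(b_1,y)\bigr)=-\Delta.
\end{align*}
So $|v_t|\le C|v_0|e^{-t/2}$. Inserting this in \eqref{eq:vt} gives the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:volume}]
Fix $t$, and write $\hat x=\hat x(t,z)$ and $k=\hat x-x$. The optimality condition is
\begin{equation}\label{eq:vi}
\nabla_x\cE(\hat x,y)\cdot(k''-k)\ge0\qquad\text{for all }k''\in e^{-\lambda_1t}K_1.
\end{equation}
Define $\hat x'$ and $k'$ in the same way from a second point $z'$. Adding the two optimality conditions, we get
\begin{equation}\label{eq:mono}
\bigl(\nabla_x\cE(\hat x',y')-\nabla_x\cE(\hat x,y)\bigr)\cdot(k'-k)\le0.
\end{equation}
By strong convexity, $\mu|k'-k|\le L|z'-z|$. The field is thus Lipschitz in $z$. It is bounded by $r_K$, and it is continuous in $t$ because the optimizers are unique.

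Since $\dot x_t\in\lambda_1e^{-\lambda_1t}K_1$, convexity gives $x_t-x_s\in(e^{-\lambda_1s}-e^{-\lambda_1t})K_1$ for $s\le t$. Therefore $x_t+e^{-\lambda_1t}K_1\subset x_s+e^{-\lambda_1s}K_1$. The same holds for player 2, so the windows are nested.

Now let $z$ be a point where $\hat z(t,\cdot)$ is differentiable, and put $D=\partial_x\hat x(t,z)$. We claim that
\begin{equation}\label{eq:trace}
\tr D\ge0,\qquad\text{and}\qquad \tr D\ge1\ \text{ if player 1 is blocked}.
\end{equation}
Let $A=\nabla_{xx}\cE(\hat x,y)\succ0$. Take $z'=(x+\ep h,y)$ in \eqref{eq:mono}, divide by $\ep^2$, and let $\ep\to0$. This gives $(ADh)\cdot(Dh-h)\le0$. Hence $(ADh)\cdot h\ge0$ for all $h$, and so every eigenvalue of $D$ has nonnegative real part.

If player 1 is blocked, then $\nu=\nabla_x\cE(\hat x,y)\ne0$. By \eqref{eq:vi}, the function $x'\mapsto\nu\cdot(\hat x(t,(x',y))-x')$ has a minimum at $x'=x$. Thus $\nu^\top D=\nu^\top$, and $1$ is an eigenvalue of $D$. This proves \eqref{eq:trace}. The same claim holds for $\partial_y\hat y$.

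The flow of a bounded Lipschitz field $F$ consists of bi-Lipschitz homeomorphisms and obeys Liouville's formula
\[
|\Phi_t(S)|=\int_S\exp\Bigl(\int_0^t\dv F(s,\Phi_s(z_0))\,ds\Bigr)dz_0;
\]
see, for instance, \cite{AC}. The divergence is needed only almost everywhere, because each $\Phi_s^{-1}$ preserves null sets. In our case,
\[
\dv F=-\lambda_1d_1-\lambda_2d_2+\lambda_1\tr\partial_x\hat x+\lambda_2\tr\partial_y\hat y.
\]
The factor $\det e^{\Lambda t}$ in $|\Psi_t(S)|$ cancels the first two terms. Then \eqref{eq:trace} gives \eqref{eq:liouville}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:logconcave}]
Let $X$ have the weighted law whose mean is $\cM^X(t,z)$. Differentiating the weight, we get
\begin{equation}\label{eq:cov}
\partial_x\cM^X=I-\alpha\Cov\bigl(X,\nabla_x\cE(X,y)\bigr).
\end{equation}
The support of $X$ has diameter at most $2r_Ke^{-\lambda_1t}$. So the trace of the covariance is at most $2Lr_K^2e^{-2\lambda_1t}$ in absolute value. This gives one of the two bounds.

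It remains to show that $\tr\partial_x\cM^X\ge0$. This claim involves $\cE$ only near the window, so we may assume that $\cE$ has compact support. Convolve the law of $e^{-\lambda_1t}\zeta_1$ with a small Gaussian. The result has a smooth density $e^{-U}$, and $U$ is convex because convolution preserves log-concavity. For this law, $X$ has density proportional to $\exp(-\alpha\cE(x',y)-U(x'-x))$. Differentiating in $x$ gives
\[
\tr\partial_x\cM^X=\tfrac12\,\E\bigl[(X-X')\cdot\bigl(\nabla U(X-x)-\nabla U(X'-x)\bigr)\bigr]\ge0,
\]
where $X'$ is an independent copy of $X$. Formula \eqref{eq:cov} also holds for the smoothed law, and its right-hand side converges as the Gaussian variance tends to zero. The inequality therefore passes to the limit.
\end{proof}

\subsection{Lemmata on the particle system}

\begin{proof}[Proof of Lemma~\ref{lm:noise}]
The integrand in \eqref{eq:S} is bounded on bounded time intervals, so each $S^i$ is a martingale. By \eqref{eq:gibbs}, $|k_t|\le r_K+es_t$. Hence
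\[
\av{|\xi_t-k_t|^p}^{1/p}\le2r_K+4s_t.
\]
It\^o's formula and H\"older's inequality give
\[
\frac d{dt}\E s_t^p\le\frac{p(p-1)}2\sigma_1^2\,\E\av{|S_t|^{p-2}|\xi_t-k_t|^2}
\le p^2\sigma_1^2\,\E\bigl[4r_K^2s_t^{p-2}+16s_t^p\bigr].
\]
For $\ep>0$, the function $g=(\E s_t^p+\ep)^{2/p}$ therefore satisfies $g'\le8p\sigma_1^2(r_K^2+4g)$. Since $32p\sigma_1^2\le2\bar\omega$, letting $\ep\to0$ yields
\[
\|s_t\|_p^2\le\tfrac14r_K^2\bigl(e^{2\bar\omega t}-1\bigr).
\]
The process $s_t$ is a norm of a martingale, so Doob's $L^p$ inequality gives the first claim. In the mean-field case, $s_t$ is deterministic and nondecreasing, and this last step is not needed.

It follows that $\|k_t\|_2$ and $\|\xi^1_t\|_2$ are at most $4r_Ke^{\bar\omega t}$. Now
\[
\dot w^X_t=\lambda_1e^{-\lambda_1t}k_t,\qquad X^1_t-w^X_t=e^{-\lambda_1t}\xi^1_t.
\]
Integrating the first identity and using $\bar\omega\le\lambda_1/2$, we obtain the part of \eqref{eq:tail} that concerns player 1. Player 2 is treated in the same way.
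\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:sample}]
For $k\in K_1$ and $r\le1$, the set $K_1\cap B(k,r)$ contains a copy of $K_1$ scaled about $k$ by a factor comparable to $r$. Hence $\pi_1(B(k,r))\ge cr^{d_1}\ge cr^n$. This settles the mean-field case.

For finite $N_1$ and each radius $r_j=2^jr_0\le1$, choose an $(r_j/2)$-net of $K_1$ with at most $Cr_j^{-n}$ points. Take the balls of radius $r_j/2$ around these points. There are at most $Cr_0^{-n}$ balls in total. By Chernoff's bound, each receives at least half of its expected number of particles, except with probability $\exp(-cNr_0^n)$. If $k\in K_1$ and $r_j\le r<2r_j$, then $B(k,r)$ contains one of the balls of radius $r_j/2$. A union bound gives the second part of \eqref{eq:sample}.

Finally, Hoeffding's inequality gives $\mathbb P(|\av{\zeta_1}|>r_0)\le C\exp(-cNr_0^2)$, and $r_0^2\ge r_0^n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:laplace}]
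The fraction of particles with $|S^i_t|>r$ is at most
\[
(s_t/r)^p\le2^{-\gamma}\le c_1r^n/2.
\]
By \eqref{eq:sample}, a fraction at least $c_1r^n/2$ of the particles therefore satisfies $|\xi^i_t-\hat k|\le2r$. For these particles, $f(\xi^i_t)\le f(\hat k)+2|v|r+2Lr^2$.

The Gibbs weights are proportional to $e^{-af(\xi^i_t)}$, so $\av{e^{af(\xi_t)}}_*=1/\av{e^{-af(\xi_t)}}$. By Jensen's inequality,
\[
\av{f(\xi_t)}_*\le-\frac1a\log\av{e^{-af(\xi_t)}}\le f(\hat k)+2|v|r+2Lr^2+\frac1a\log\frac2{c_1r^n}.
\]
On the other hand, $\zeta^i_1\in K_1$ gives $v\cdot(\xi^i_t-\hat k)\ge-|v|\,|S^i_t|$. Using \eqref{eq:gibbs}, $s_t\le r/2$ and Jensen's inequality again, we obtain
\[
\av{f(\xi_t)}_*\ge f(\hat k)-\tfrac e2|v|r+\tfrac\mu2|k_t-\hat k|^2.
\]
Comparing the two bounds proves the lemma.
\end{proof}

\end{document}
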